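\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath, amssymb}
\usepackage{mathtools}
\usepackage[T1]{fontenc}
\usepackage{cite}
\allowdisplaybreaks[3]

\newcommand{\T}{{\top}}
\newcommand{\bm}[1]{{\boldsymbol{\mathrm{#1}}}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\BB}{\mathbb{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf
On Algebraicity of Holonomic Stabilizing Solutions of\\ Hamilton-Jacobi Equation under Lie Algebra Rank Condition
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper determines when the stabilizing solution of the Hamilton-Jacobi equation (HJE) of a nonlinear regulator problem is holonomic.
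The problem is assumed to be real analytic and input-affine, with a positive definite quadratic input cost, and to satisfy the Lie algebra rank condition at the equilibrium.
The last condition holds whenever the linearization is controllable.
For rational data, three properties are proved to be equivalent: the optimal feedback is holonomic, the stabilizing solution is holonomic, and its gradient is algebraic.
For other analytic data, the same equivalence holds over the differential field generated by the data.
Neither genericity nor nonresonance is assumed, and the Pfaffian system may have arbitrary singularities.
Examples show that the rank condition at the equilibrium and the definiteness cannot be dropped, and that holonomic first integrals can define a stabilizing solution that is not itself holonomic.
\end{abstract}

\section{Introduction}
The optimal feedback of a nonlinear regulator problem is given by one particular solution of the Hamilton-Jacobi equation (HJE), the stabilizing solution.
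It can be approximated by power series~\cite{Lukes1969,Corbin2024} or by computing a stable manifold~\cite{Sakamoto2008}.
For linear-quadratic problems, however, the Riccati equation describes it exactly by finitely many numbers, and it is natural to ask which nonlinear problems admit an exact finite description.

One such description uses polynomial equations.
Ohtsuka~\cite{Ohtsuka2011} described the solutions whose gradients are algebraic functions by means of involutive ideals, and Kawano and Ohtsuka~\cite{Kawano2013} treated time-varying Hamiltonians.

A much larger class with a finite description is that of holonomic functions.
It contains algebraic, exponential, Bessel, and hypergeometric functions.
Its members are specified by linear partial differential equations, called Pfaffian systems, and can be manipulated symbolically~\cite{Saito2000} and evaluated numerically~\cite{Nakayama2011}.
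Iori~\cite{Iori2022} brought this class to the HJE by reducing the search for first integrals within the solution space of a given Pfaffian system to finitely many algebraic equations.
That work left open how the stabilizing solution is related to holonomic functions.
The most basic form of the question is whether they represent any optimal feedback that algebraic functions do not.

Functions that satisfy both linear differential equations and nonlinear relations have been studied in one variable by Harris and Sibuya~\cite{Harris1985}, Sperber~\cite{Sperber1986}, and Singer~\cite{Singer1986}.
For instance, if $F$ and $1/F$ are both holonomic, then $F'/F$ is algebraic.
Structure theorems are also available for Liouvillian first integrals~\cite{Singer1992,Kumbhakar2026}.
These results are algebraic in nature and hold over the complex numbers.
The answer to the present question depends on controllability and on the sign of the input cost, as Section~\ref{sec:ex} shows.

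In this paper, the question is answered for analytic input-affine problems with a positive definite quadratic input cost that satisfy the Lie algebra rank condition at the equilibrium.
For rational data, \emph{every holonomic optimal feedback is algebraic}, and the holonomic stabilizing solutions are exactly those with algebraic gradients.
For transcendental data, a holonomic optimal feedback is algebraic in the state, the data, and their derivatives (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
The numbers of states and inputs are arbitrary.

Implicit representations are also considered.
For rational data, the gradient is again algebraic if its graph is cut out transversally at the equilibrium by a solution of a Pfaffian system that has no pole there (Theorem~\ref{thm:implicit}).
In contrast, a controllable polynomial problem is exhibited whose stabilizing solution has a transcendental gradient and is defined by holonomic first integrals.
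Hence, the first integrals of~\cite{Iori2022} reach stabilizing solutions that no explicit holonomic formula can represent.

\paragraph*{Notations}
The real and complex fields are $\bm{R}$ and $\bm{C}$, and $\bm{R}(x)$ is the field of rational functions of $x = [x_1\ \cdots\ x_n]^\T$.
We write $\partial_j = \partial/\partial x_j$ and use multi-indices as in $\partial^\alpha$ and $a^\alpha$.
A vector field $X$ acts on functions by $Xw = X^\T\nabla w$.
A real analytic germ is identified with its holomorphic extension, and a germ at a real point is \emph{real} if it takes real values at real points.
The letter $C$ denotes positive constants that may change from line to line.

\section{Stabilizing Solution of Hamilton-Jacobi Equation}
Consider the system and cost
\[
\dot{x} = f(x) + \sum_{i=1}^m g_i(x)u_i, \qquad \int_0^\infty \Bigl(\ell(x) + \frac12 |u|^2\Bigr)dt,
\]
where the \emph{data} $f$, $g_1,\dots,g_m$, and $\ell$ are real analytic near $0 \in \bm{R}^n$ and $f(0)=0$.
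The HJE is $h(x,\nabla v)=0$ with
\begin{equation}
h(x,p) = p^\T f(x) - \frac12\sum_{i=1}^m \bigl(p^\T g_i(x)\bigr)^2 + \ell(x). \label{eq:ham}
\end{equation}
Any analytic positive definite input weight is reduced to this form by a Cholesky factorization.

\begin{definition}
A real analytic germ $v$ at $0$ is a \emph{stabilizing solution} if it solves the HJE, $v(0)=0$, $\nabla v(0)=0$, and the Jacobian matrix at $0$ of
\begin{equation}
Y \coloneqq f + \sum_{i=1}^m u_i^* g_i, \qquad u_i^* \coloneqq -g_i v,
\end{equation}
is Hurwitz.
We call $u^*$ the \emph{optimal feedback} and denote the flow of $Y$ by $\varphi_t$.
\end{definition}

Such a solution exists, for example, if the linearization is stabilizable and $\ell$ has a nondegenerate minimum $\ell(0)=0$~\cite{Lukes1969}.
Throughout, $v$ is a stabilizing solution; no sign condition on $\ell$ is used.

\begin{definition}
The \emph{rank condition} holds if $f,g_1,\dots,g_m$ and their iterated Lie brackets span $\bm{R}^n$ at $x=0$.
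\end{definition}

This is the usual accessibility condition, and it is weaker than controllability of the linearization.
It is unchanged when $f$ is replaced by $Y$, because the two Lie algebras generate the same module over the analytic functions.

\section{Holonomic Functions over Coefficient Fields}
To treat rational and transcendental data together, we allow general coefficients in the differential operators.

\begin{definition}
A \emph{coefficient field} is a field $K$ of real meromorphic germs at $0$ that contains $\bm{R}(x)$ and is closed under $\partial_1,\dots,\partial_n$.
A meromorphic germ $F$ is \emph{$K$-holonomic} if its derivatives $\partial^\alpha F$ $(\alpha \in \bm{Z}_{\ge0}^n)$ span a finite-dimensional space over $K$.
\end{definition}

For $K=\bm{R}(x)$, this means that $F$ is annihilated by a zero-dimensional ideal of differential operators, which is the definition of a \emph{holonomic} function in~\cite{Iori2022}.
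A holonomic germ is $K$-holonomic for every $K$.
The following facts are standard.

\begin{lemma} \label{lem:closure}
The $K$-holonomic germs form a $K$-algebra that is closed under differentiation and contains all germs algebraic over $K$.
If $\nabla F$ is $K$-holonomic, then so is $F$.
\end{lemma}
\begin{proof}
Sums and products of finite-dimensional $K$-spaces closed under differentiation are again such spaces, and so is $K(F)$ for an algebraic $F$.
The last claim is immediate from the definition.
\end{proof}

In the rest of this section and in the next, $K$ is a coefficient field containing the components of the data.

\begin{lemma} \label{lem:feedback}
Under the rank condition, if $u^*$ is $K$-holonomic, then so is $v$.
\end{lemma}
\begin{proof}
Consider the vector fields $X \in K^n$ for which $Xv$ is $K$-holonomic.
By Lemma~\ref{lem:closure}, they form a $K$-subspace closed under Lie brackets.
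It contains $g_i$ and $f$ because $g_iv=-u_i^*$ and $fv = |u^*|^2/2-\ell$.
By the rank condition, it equals $K^n$.
Hence $\nabla v$, and therefore $v$, is $K$-holonomic.
\end{proof}

\section{Algebraicity of Holonomic Stabilizing Solution}
Until the statement of Theorem~\ref{thm:main}, suppose that the rank condition holds, that $v$ is $K$-holonomic, and that one component of $\nabla v$, say $\partial_1 v$, is transcendental over $K$.

A contradiction is derived in four steps.
First, $v$ is embedded in a family of solutions of the HJE with a finite-dimensional span.
Differentiating this family gives a nonconstant first integral of $Y$.
This does not yet contradict stability, because the first integral may be unbounded and multivalued near $0$.
The second and third steps show that its branches are bounded on real cells.
The last step shows that passing from branch to branch causes only polynomial growth along trajectories, which is overcome by the exponential contraction of $Y$.

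\subsection{Construction of Finite-Dimensional Family}
The family consists of conjugates of $v$, a standard device of Picard-Vessiot theory (see, e.g.,~\cite{Singer1986}).
Note that $v+w$ solves the HJE if and only if
\begin{equation}
Yw = \frac12\sum_{i=1}^m (g_iw)^2. \label{eq:diff}
\end{equation}

\begin{lemma} \label{lem:family}
There exist a ball $\BB\subset\bm{C}^n$ centered at $0$ and a holomorphic function $\Delta\not\equiv0$ on $\BB$, real on $\bm{R}^n$ and with zero set $D$, for which the following holds.
To each $x\in\BB\setminus D$ are attached a finite-dimensional complex vector space $\WW_x$ of holomorphic germs at $x$ and a subset $\OO_x\subset\WW_x$ such that:
\begin{enumerate}
\item[(a)] The germs continue analytically along every path in $\BB\setminus D$, and continuation maps $(\WW_x,\OO_x)$ onto the pair at the endpoint.
\item[(b)] The elements of $\OO_x$ satisfy~\eqref{eq:diff} and span $\WW_x$. If $x$ is real, the real elements of $\OO_x$ already span $\WW_x$.
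\item[(c)] For some $s$ and $k$ independent of $x$, the space $\WW_x$ is spanned by germs $w_\alpha$ $(\alpha\in\bm{Z}^s_{\ge0},\ 1\le|\alpha|\le k)$ with
\begin{equation}
Yw_\alpha = \frac12\sum_{i=1}^m\sum_{\substack{\beta+\gamma=\alpha\\ \beta,\gamma\neq0}} (g_iw_\beta)(g_iw_\gamma). \label{eq:rec}
\end{equation}
\item[(d)] $\WW_x$ contains a nonconstant germ $w$ with $Yw=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the components of $q=[v\ \partial^{\alpha_1}v\ \cdots\ \partial^{\alpha_{d-1}}v]^\T$ be a $K$-basis of the span of the derivatives of $v$. Then
\begin{equation}
\partial_jq=A_jq, \qquad A_j\in K^{d\times d}\quad(j=1,\dots,n). \label{eq:pfaff}
\end{equation}
The linear independence of the components implies that this Pfaffian system is integrable and that every solution $\tilde q$ has the form $[\tilde v\ \partial^{\alpha_1}\tilde v\ \cdots\ \partial^{\alpha_{d-1}}\tilde v]^\T$.
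Moreover, $\nabla\tilde v=A_0\tilde q$, where $A_0$ collects the first rows of $A_1,\dots,A_n$.

Let $I\subset K[Q_1,\dots,Q_d]$ be the prime ideal of polynomials vanishing at $q$, with finitely many generators $F_l$.
It contains $h(x,A_0Q)$ and is preserved by the derivations $\delta_j=\partial_j+(A_jQ)^\T\nabla_Q$.
Express $h(x,A_0Q)$ and all $\delta_jF_l$ in terms of the generators.
Choose $\BB$ so that $v$ and the data are holomorphic on it.
Choose $\Delta$, shrinking $\BB$ if necessary, so that the finitely many elements of $K$ used so far are holomorphic outside $D$.

For $x\in\BB\setminus D$, the solution germs of~\eqref{eq:pfaff} are identified with $\bm{C}^d$ by evaluation at $x$.
Let $V_x$ be the algebraic subset defined by $F_l(x,\cdot)=0$ for all $l$.
For any solution $\tilde q$, the functions $F_l(\cdot,\tilde q(\cdot))$ satisfy a homogeneous linear Pfaffian system.
They therefore vanish identically if they vanish at $x$.
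Hence continuation maps the sets $V_x$ linearly onto one another, it fixes $q$, and the first component of each $\tilde q\in V_x$ solves the HJE.

Let $s$ be the transcendence degree of $K(q)$ over $K$.
The localization of $K[Q]$ at $I$ is regular.
Thus there are $G_1,\dots,G_{d-s}\in I$ and $H\notin I$ with $HI\subset\langle G_1,\dots,G_{d-s}\rangle$.
In characteristic zero, the differentials of $K(q)$ over $K$ form an $s$-dimensional space, in which the transcendental element $\partial_1v$ has a nonzero differential.
Hence the vectors $\nabla_QG_l(q)$ and the first row of $A_0$ are linearly independent over $K(q)$.

Evaluating at a generic $x$, we find that $V_x$ is smooth of dimension $s$ at $q$ and has a tangent vector there whose first component is a nonconstant germ.
By continuation, this holds for all $x\in\BB\setminus D$.
Let $\OO_x$ consist of the germs $\tilde v-v$, where $\tilde q$ ranges over the unique irreducible component of $V_x$ through $q$, and let $\WW_x$ be its span.
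This gives (a) and the first part of (b).

Parametrize $\OO_x$ near $0$ by $a\mapsto\sum_{|\alpha|\ge1}a^\alpha w_\alpha$ with $a\in\bm{C}^s$.
If $x$ is real, then $V_x$ is defined over $\bm{R}$, and the $w_\alpha$ can be chosen real.
By irreducibility, a linear form that vanishes on the elements with small real $a$ vanishes on $\OO_x$.
This proves the rest of (b) and shows that finitely many $w_\alpha$ span $\WW_x$.
Substitution into~\eqref{eq:diff} gives~\eqref{eq:rec}, and continuation shows that one $k$ serves for all $x$.
The $w_\alpha$ with $|\alpha|=1$ span the tangent space and satisfy $Yw_\alpha=0$, which proves (d).
\end{proof}

We shrink $\BB$ so that $Y,g_1,\dots,g_m$ and their brackets span $\bm{C}^n$ at each of its points.

\subsection{Continuation along Trajectories and across Singularities}
The next estimate is uniform up to $D$.
It is a Bernstein-type inequality, and its derivation from the ideal of Taylor coefficients follows the approach of~\cite{Francoise1997}.

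\begin{lemma} \label{lem:bernstein}
There exist $\varepsilon_0,C,\nu>0$ with the following property.
For all $x\notin D$ near $0$ and all $w\in\WW_x$, the germ $\chi(\tau)=w(\varphi_\tau x)$ extends holomorphically to $|\tau|\le\varepsilon_0$, and
\begin{equation}
|\chi'(0)|+\max_{|\tau|\le\varepsilon_0}|\chi(\tau)|\le C\varepsilon^{-\nu}\max_{0\le\tau\le\varepsilon}|\chi(\tau)| \label{eq:bernstein}
\end{equation}
for $0<\varepsilon\le\varepsilon_0$.
\end{lemma}
\begin{proof}
The pullbacks $g_i^\tau$ of $g_i$ by $\varphi_\tau$ are holomorphic in $(\tau,\xi)$ on a fixed polydisc centered at $(0,0)$.
For $\xi$ near $x$, put $U_\alpha(\tau,\xi)=w_\alpha(\varphi_\tau\xi)$.
By~\eqref{eq:rec},
\[
U_\alpha = w_\alpha(\xi)+\frac12\sum_{i,\beta,\gamma}\int_0^\tau (g_i^\sigma U_\beta)(g_i^\sigma U_\gamma)\,d\sigma .
\]
By induction on $|\alpha|$, each $U_\alpha$ is a finite sum $\sum_jc_j(\tau,\xi)b_j(\xi)$.
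Here the $b_j$ are germs at $x$, whereas the $c_j$ are holomorphic on the fixed polydisc and depend only on $\alpha$, $Y$, and the $g_i$.
Indeed, this form is preserved by the operators $g_i^\tau$, by products, and by integration in $\tau$.
Consequently, for a fixed finite list of functions $c_j$, every $\chi$ in the statement is of the form
\[
\chi(\tau;x,b)=\sum_jb_jc_j(\tau,x)=\sum_{l\ge0}\chi_l(x,b)\tau^l
\]
with a constant vector $b$.

Fix a unit vector $b^0$.
The germs of the $\chi_l$ at $(0,b^0)$ generate an ideal, which is already generated by $\chi_0,\dots,\chi_\nu$ for some $\nu\ge1$.
In the local ring at $(\tau,x,b)=(0,0,b^0)$, we have $\chi\in\langle\chi_0,\dots,\chi_\nu,\tau^l\rangle$ for every $l$.
Krull's intersection theorem gives $\chi\in\langle\chi_0,\dots,\chi_\nu\rangle$.
By compactness of the unit sphere and linearity in $b$, there are $\nu$, $\tau_1>0$, and $C$ such that
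\[
|\chi(\tau;x,b)|\le C\mu,\qquad \mu\coloneqq\max_{l\le\nu}|\chi_l(x,b)|,
\]
for $|\tau|\le\tau_1$, all $x$ near $0$, and all $b$.

For $\varepsilon\le\min(1,\tau_1/2)$, the Taylor polynomial of degree $\nu$ has maximum modulus at least $C^{-1}\mu\varepsilon^\nu$ on $[0,\varepsilon]$, by the equivalence of norms on polynomials of that degree.
By Cauchy's estimates, the remainder is at most $C\mu\varepsilon^{\nu+1}$ there.
For sufficiently small $\varepsilon$, we obtain $\mu\le C\varepsilon^{-\nu}\max_{[0,\varepsilon]}|\chi|$, and~\eqref{eq:bernstein} follows.
\end{proof}

Define $\NN_x\coloneqq\{w\in\WW_x\mid g_1w=\cdots=g_mw=0\}$.
These subspaces are preserved by continuation.

\begin{lemma} \label{lem:crossing}
Let $\bar x$ be a smooth point of $D$, with local coordinates $(y,\zeta)\in\bm{C}\times\bm{C}^{n-1}$ centered at $\bar x$ in which $D=\{y=0\}$.
Let $x\notin D$ be close to $\bar x$.
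\begin{enumerate}
\item[(a)] If $Y$ is transversal to $D$ at $\bar x$, then every germ in $\WW_x$ extends holomorphically to a neighborhood of $\bar x$.
\item[(b)] If some $g_i$ is transversal to $D$ at $\bar x$, then the same holds for every germ in $\NN_x$.
\item[(c)] Suppose that some $g_i$ is transversal to $D$ at $\bar x$ and that $\bar x$, $x$, and the coordinates are real. Then the continuation of every germ in $\WW_x$ to $\{\operatorname{Im}y\ge0,\ y\ne0\}$ is Lipschitz continuous near $\bar x$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), choose the coordinates so that $Y=\partial_y$ on a polydisc.
Integrating~\eqref{eq:rec} in $y$ from a nonzero value shows inductively that each $w_\alpha$ is holomorphic on the polydisc.
For (b), choose them so that $g_i=\partial_y$; the germs in $\NN_x$ are then independent of $y$.

For (c), it suffices to treat $w\in\OO_x$.
Equation~\eqref{eq:diff} is quadratic in $\partial_yw$ with leading coefficient $\frac12\sum_i(g_iy)^2$, which is positive at $\bar x$.
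Hence, on a complex neighborhood of $\bar x$, every branch satisfies
\begin{equation}
|\partial_yw|\le C_1(1+|\nabla_\zeta w|). \label{eq:haar}
\end{equation}
We argue as in the proof of Haar's inequality.
Take $\rho$ and $r$ so that~\eqref{eq:haar} holds for $|y|<r$ and $|\zeta|\le\rho$, and $5C_1r\le\rho/2$.
Every point of $\Pi=\{0<|y|<r,\ \operatorname{Im}y\ge0\}$ is reached from $r/2$ by a piecewise smooth unit-speed path $y(\sigma)$ in $\Pi$ of length at most $5r$.
For $|\omega|=1$, put
\[
\mu(\sigma)=\max_{|\xi|\le1}\operatorname{Re}\bigl[\omega\, w\bigl(y(\sigma),(\rho-C_1\sigma)\xi\bigr)\bigr].
\]
At a maximizer, the real gradient of $\operatorname{Re}(\omega w)$ in $\zeta$ is either zero or an outward normal of the sphere, and its length is $|\nabla_\zeta w|$.
The $\sigma$-derivative of the maximized expression is therefore at most $|\partial_yw|-C_1|\nabla_\zeta w|\le C_1$ at every maximizer.
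It follows that $\mu(\sigma)\le\mu(0)+C_1\sigma$.

Thus $w$ is bounded on $\Pi\times\{|\zeta|\le\rho/2\}$.
Cauchy's estimates bound $\nabla_\zeta w$ for $|\zeta|\le\rho/4$, and~\eqref{eq:haar} then bounds $\partial_yw$.
This proves (c).
\end{proof}

On each irreducible component of $D$, one of $Y,g_1,\dots,g_m$ is transversal at generic points, since otherwise all their brackets would be tangent to it.
The fundamental group of $\BB\setminus D$ is generated by conjugates of small loops around such points.
By (a) and (b), these loops act trivially on $\NN_x$.
Hence all $\NN_x$ are identified with one space $\NN$ of \emph{single-valued} functions on $\BB\setminus D$.

\subsection{Boundedness on Real Cells}
Let $B_0\subset\BB$ be a closed real ball centered at $0$, small enough for Lemma~\ref{lem:bernstein}.
Two facts of subanalytic geometry are used.
First, $B_0$ has a finite subanalytic triangulation whose open simplices are analytic submanifolds and which is compatible with $D$ and its singular set~\cite{Hironaka1975}.
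Second, the members of a globally subanalytic family of sets have a uniformly bounded number of connected components~\cite{Dries1996}; we call this \emph{uniform finiteness}.

The open $n$-simplices are called \emph{cells}, the interior open $(n-1)$-simplices are called \emph{faces}, and $E$ denotes the complement of the cells in $B_0$.
Each cell $\Gamma$ is simply connected and disjoint from $D$.
Hence Lemma~\ref{lem:family} gives a space $\WW_\Gamma$ of functions on $\Gamma$ and a subset $\OO_\Gamma$.
Fix a norm on $\NN$ and, for each cell, a normed complement of $\NN$ in $\WW_\Gamma$. Define
\begin{equation}
\|w\|=\|w_{\NN}\|+\|w_\perp\|, \label{eq:norm}
\end{equation}
where $w=w_{\NN}+w_\perp$ is the corresponding decomposition.

Each face borders two cells $\Gamma$ and $\Gamma'$; we fix their order and define a \emph{transition} $T\colon\WW_\Gamma\to\WW_{\Gamma'}$.
If the face is disjoint from $D$, then $T$ is the continuation straight across it.
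Otherwise, the face lies in the smooth part of $D$, because the singular set meets $\bm{R}^n$ in dimension at most $n-2$.
In this case, $T$ is the continuation along a small half-circle in $\operatorname{Im}y\ge0$, where $y$ is a real local equation of $D$ that is positive on $\Gamma$.
Since the face is connected, $T$ does not depend on the crossing point.
The transition in the opposite direction is $T^{-1}$.
There are finitely many transitions; each maps $\OO_\Gamma$ onto $\OO_{\Gamma'}$ and is the identity on $\NN$.

An \emph{arc} is a trajectory of one of $\pm Y,\pm g_i$ of duration at most $\varepsilon_0$.
After decreasing $\varepsilon_0$, all arcs starting in an open ball $B_1\ni0$ stay in the interior of $B_0$.
An arc is \emph{generic} if its endpoints lie in cells and it meets $E$ only in faces, transversally.
By Sard's theorem, applied to the flow restricted to each simplex of $E$, the latter property holds for almost every initial point.
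By uniform finiteness, a generic arc crosses at most $L$ faces, with $L$ independent of the arc.

We \emph{transport} $w\in\WW_\Gamma$ along a generic arc by applying the transitions at the crossings.
This changes its norm by a bounded factor.
By Lemma~\ref{lem:crossing}(a) and (c), the value of the transported function is absolutely continuous in time.
Along an arc of $\pm Y$, transport is analytic continuation along the real path by Lemma~\ref{lem:crossing}(a), and so it preserves real functions.
Along arcs of $\pm g_i$, it need not do so.

For $x$ in a cell $\Gamma$ and $X\in\{Y,g_1,\dots,g_m\}$, define
\[
\kappa(x)=\max_{\|w\|\le1}|w(x)|,\qquad \kappa_X(x)=\max_{\|w\|\le1}|Xw(x)|,
\]
where $w\in\WW_\Gamma$.
These functions are continuous on each cell, and points of $E$ are omitted from all their suprema below.
Applying~\eqref{eq:diff} to a basis of $\WW_\Gamma$ consisting of real elements of $\OO_\Gamma$, we obtain
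\begin{equation}
\kappa_{g_i}(x)\le C\kappa_Y(x)^{1/2}. \label{eq:P1}
\end{equation}
Lemma~\ref{lem:bernstein} gives, for almost every $x\in B_1$,
\begin{equation}
\kappa_Y(x)+\sup_{|\tau|\le\varepsilon_0}\kappa(\varphi_\tau x)\le C\varepsilon^{-\nu}\sup_{0\le\tau\le\varepsilon}\kappa(\varphi_\tau x). \label{eq:P2}
\end{equation}
Finally, integration along a generic arc of $\pm g_i$ from $x$ to $x'$ gives
\begin{equation}
\kappa(x)\le C\kappa(x')+C\sup_{\text{arc}}\kappa_{g_i}. \label{eq:P3}
\end{equation}

\begin{lemma} \label{lem:bounded}
The functions $\kappa$, $\kappa_Y$, and $\kappa_{g_i}$ are bounded near $0$.
\end{lemma}
\begin{proof}
Let $Z$ be the set of points of $B_1$ near which $\kappa$ is unbounded.
By~\eqref{eq:P1} and~\eqref{eq:P2}, it suffices to show that $Z$ is empty.
Suppose otherwise.

A small ball away from $D$ meets each cell in finitely many components, on each of which the functions extend holomorphically past the ball.
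Hence $Z\subset D$.
By~\eqref{eq:P2} with small $\varepsilon$, the complement of $Z$ is locally invariant under $\varphi_\tau$ in both time directions, and thus so is $Z$.

First, $Z$ is enclosed in a suitable manifold.
Let $c$ be the largest number for which there are a point $z\in Z$ and real analytic germs $F_1,\dots,F_c$ at $z$ that vanish on $Z$ and have independent differentials.
Near this $z$, the set $Z$ lies in the manifold $S=\{F_1=\cdots=F_c=0\}$.

Any analytic germ at $z$ that vanishes on $Z$ also vanishes on $S$.
If not, consider its restriction to a connected neighborhood of $z$ in $S$, and let $l\ge1$ be its least order of vanishing at the points of $Z$ there.
Some derivative of order $l-1$ vanishes on $Z$ and has a nonzero differential along $S$ at a point of $Z$.
This contradicts the maximality of $c$.

Applying this property to $\Delta$ gives $c\ge1$.
Applying it to $YF_j$ shows that $Y$ is tangent to $S$ near $z$.
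If all $g_iF_j$ vanished on $Z$ near $z$, then all $g_i$ would also be tangent to $S$, contrary to the rank condition.
After moving $z$ slightly within $Z$, we may thus assume that some $g_i$ is not tangent to $S$ at $z$.
Choose coordinates $(y,\zeta)\in\bm{R}^c\times\bm{R}^{n-c}$ centered at $z$ with
\[
S=\{y=0\},\qquad g_i=\partial/\partial y_1,
\]
valid near the box $|y|,|\zeta|\le2\eta$, where $\eta\le\varepsilon_0$ and $|\cdot|$ is now the maximum norm.

Next, $\kappa$ is estimated by an iteration of Moser type.
For $0<r<\eta$ and $0\le\theta\le1$, put
\begin{align*}
\Omega_\theta&=\{e^{-\theta}r<|y|<(1+\theta)\eta,\ |\zeta|<(1+\theta)\eta\},\\
M(\theta)&=1+\sup_{\Omega_\theta}\kappa .
\end{align*}
The closure of $\Omega_1$ is compact and disjoint from $Z$, so $M(1)<\infty$.
The constants below are independent of $r$.

Since $Y$ is tangent to $S$, we have $|Yy|\le C|y|$.
Therefore, for $\theta<\theta'$, the map $\varphi_\tau$ sends $\Omega_\theta$ into $\Omega_{\theta'}$ whenever $0\le\tau\le(\theta'-\theta)/C$.
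From~\eqref{eq:P1}, \eqref{eq:P2}, and continuity on cells,
\[
\sup_{\Omega_\theta}\kappa_{g_i}\le C(\theta'-\theta)^{-\nu/2}M(\theta')^{1/2}.
\]
On the part of the box where $|y_1|\ge\eta/2$, the function $\kappa$ is bounded.
Every other point of $\Omega_\theta$ is joined to that part by an arc of $\pm g_i$ along which $|y_1|$ increases, and this arc stays in $\Omega_\theta$.
Thus~\eqref{eq:P3} yields
\[
M(\theta)\le C(\theta'-\theta)^{-\nu/2}M(\theta')^{1/2}.
\]
Iterating with $\theta_j=1-2^{-j}$ gives
\[
\log M(0)\le\sum_{j=0}^{l-1}2^{-j}\log\bigl(C2^{\nu(j+1)/2}\bigr)+2^{-l}\log M(1).
\]
Letting $l\to\infty$, we obtain a bound for $M(0)$ that does not depend on $r$.
Since $S$ has empty interior, letting $r\to0$ shows that $\kappa$ is bounded near $z$.
This contradicts $z\in Z$.
\end{proof}

\subsection{Exclusion of First Integrals of Closed-Loop System}
The oscillation of $w$ on a set $A$, that is, the diameter of $w(A)$, is denoted by $\operatorname{osc}_Aw$.

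\begin{lemma} \label{lem:holder}
There exists $\vartheta>0$ such that
\[
\operatorname{osc}_Aw\le C\|w\|(\operatorname{diam}A)^\vartheta
\]
for every cell $\Gamma$, every $w\in\WW_\Gamma$, and every connected set $A\subset\Gamma$ in a sufficiently small neighborhood of $0$.
\end{lemma}
\begin{proof}
We use the quantitative Chow-Rashevskii theorem~\cite{Nagel1985,Montgomery2002}.
Under the rank condition, it gives $L'$ and $\vartheta>0$ such that any $\xi,\xi'$ near $0$ are joined by at most $L'$ consecutive arcs of total duration at most $C|\xi-\xi'|^\vartheta$.

Let $\xi,\xi'\in A$.
Keeping the durations fixed, we can make all these arcs generic by an arbitrarily small change of the initial point.
Integrate along them using Lemma~\ref{lem:bounded}, and let the change tend to zero.
This gives
\[
|w(\xi)-(Tw)(\xi')|\le C\|w\|\,|\xi-\xi'|^\vartheta
\]
for some $T$ in the finite set of products of at most $LL'$ transitions.
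Fixing $\xi'$, we see that $w(A)$ is covered by a bounded number of discs of radius $C\|w\|(\operatorname{diam}A)^\vartheta$.
Since $w(A)$ is connected, the claim follows.
\end{proof}

\begin{lemma} \label{lem:growth}
For almost every $x$ near $0$ and every $t\ge0$ with $\varphi_tx\notin E$, transport along the trajectory of $Y$ from $x$ to $\varphi_tx$ has norm at most $C(1+t)^2$.
\end{lemma}
\begin{proof}
Fix a small closed ball in each cell.
The maximum of $(\sum_i|g_iw|^2)^{1/2}$ over this ball is a norm on $\WW_\Gamma/\NN$.
For a real $w\in\OO_\Gamma$, equation~\eqref{eq:diff} therefore gives $\|w_\perp\|^2\le C\|w\|$.
A transition $T$ is the identity on $\NN$, so~\eqref{eq:norm} implies
\[
\|Tw\|\le\|w_{\NN}\|+C\|w_\perp\|\le\|w\|+C\|w\|^{1/2}.
\]
Thus $\|Tw\|^{1/2}\le\|w\|^{1/2}+C$.

For almost every $x$, the whole forward trajectory meets $E$ only in faces, transversally, and there are at most $L(1+t/\varepsilon_0)$ crossings up to time $t$.
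A real element of $\OO_\Gamma$ remains real at each crossing, so the last inequality can be iterated.
The claim follows because such elements contain a basis of $\WW_\Gamma$.
\end{proof}

\begin{lemma} \label{lem:constant}
Every $w\in\WW_x$ with $Yw=0$ is constant.
\end{lemma}
\begin{proof}
By continuation, we may assume that $w\in\WW_\Gamma$ for a cell $\Gamma$ containing a ball $U$ as close to $0$ as required.
There is $\lambda>0$ with $|\varphi_tx|\le Ce^{-\lambda t}$ for $x\in U$ and $t\ge0$.
For almost every $x\in U$, Lemma~\ref{lem:growth} applies and $\varphi_lx\notin E$ for all integers $l\ge1$.
Call such points \emph{good}.
Since $Yw=0$, the transport of $w$ from a good point $x$ to $\varphi_lx$ has the germ of $w\circ\varphi_l^{-1}$ there.
By Fubini's theorem, almost every closed segment $\Sigma\subset U$ consists of good points up to a null subset.
Fix such a segment.

By the Poincar\'e-Dulac theorem~\cite[Sec.~5]{Ilyashenko2008}, $Y$ is holomorphically conjugate near $0$ to a vector field consisting of resonant monomials, of which there are finitely many.
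In these coordinates, the maps $\varphi_l$ are polynomials of degree bounded independently of $l$.
By uniform finiteness, the sets $\Sigma\cap\varphi_l^{-1}(E)$ have a bounded number of components.
They are null subsets of $\Sigma$, so they divide $\Sigma$ into a bounded number of intervals.

The image of each interval under $\varphi_l$ lies in one cell.
By the identity theorem, $w\circ\varphi_l^{-1}$ agrees along this image with a single function in the space attached to that cell.
Its norm is at most $C(1+l)^2$ by Lemma~\ref{lem:growth}.
Applying Lemma~\ref{lem:holder} to each image and using the continuity of $w$ on $\Sigma$, we obtain
\[
\operatorname{osc}_\Sigma w\le C(1+l)^2e^{-\vartheta\lambda l}\to0\quad(l\to\infty).
\]
Hence $w$ is constant on almost every segment, and therefore constant.
\end{proof}

Lemma~\ref{lem:constant} contradicts Lemma~\ref{lem:family}(d).
The assumptions made at the beginning of this section are thus incompatible, which leads to the main result.

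\begin{theorem} \label{thm:main}
Let $v$ be a stabilizing solution of the HJE with Hamiltonian~\eqref{eq:ham}, and let $K$ be a coefficient field containing the components of the data.
If the rank condition holds, then the following are equivalent.
\begin{enumerate}
\item[(i)] The optimal feedback $u^*$ is $K$-holonomic.
\item[(ii)] The stabilizing solution $v$ is $K$-holonomic.
\item[(iii)] The gradient $\nabla v$ is algebraic over $K$.
\item[(iv)] The optimal feedback $u^*$ is algebraic over $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:feedback} gives (i)$\Rightarrow$(ii), and the contradiction just obtained gives (ii)$\Rightarrow$(iii).
The formula $u_i^*=-g_iv$ gives (iii)$\Rightarrow$(iv), and Lemma~\ref{lem:closure} gives (iv)$\Rightarrow$(i).
\end{proof}

\begin{corollary} \label{cor:main}
Suppose that the rank condition holds and that $u^*$ or $v$ is holonomic.
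Then $\nabla v$ is algebraic over the field generated over $\bm{R}(x)$ by the data and their derivatives.
If the data are rational, then $\nabla v$ and $u^*$ are algebraic functions of $x$, and $u^*$ is entire only if it is a polynomial.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to the stated field.
An entire algebraic function is a polynomial.
\end{proof}

In particular, consider a controllable linearization and data that are polynomial in $x$, $\sin x_1$, and $\cos x_1$.
A holonomic optimal feedback must then be an algebraic function of $x$ and $\sin x_1$, whatever the order of the differential operators that annihilate it.

\section{Implicit Representation by Regular Pfaffian System}
The graph $p=\nabla v(x)$ may also be described by holonomic equations in $z=(x,p)$.
If the Pfaffian system has no pole at the equilibrium, so that it can be integrated from $z=0$, nothing is gained over algebraic equations.
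The rank condition is not needed here.

\begin{theorem} \label{thm:implicit}
Suppose that the data are rational and that $v$ is a stabilizing solution.
Let $\Phi(z)$ be an analytic solution near $z=0$ of a Pfaffian system whose coefficients are rational and have no pole at $0$.
If a vector $F$ of $n$ components of $\Phi$ satisfies
\[
F(x,\nabla v(x))=0,\qquad \det\frac{\partial F}{\partial p}(0)\ne0,
\]
then $\nabla v$ is algebraic over $\bm{R}(x)$.
\end{theorem}
\begin{proof}
Put $r(x)=(\nabla v(x),\Phi(x,\nabla v(x)))$.
Implicit differentiation and the Pfaffian system give $\partial_jr=R_j(x,r)$, where $R_j$ is rational and regular at $o=(0,r(0))$.
Let $V$ be the complex Zariski closure of the graph of $r$; it is irreducible.
The vector fields $\delta_j=\partial_j+R_j^\T\nabla_r$ are tangent to $V$.
The identities $[\delta_j,\delta_l]=0$, $\delta_jp_l=\delta_lp_j$, and $h(x,p)=0$ hold on the graph, and hence on $V$.

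The flows of the $\delta_j$ preserve the singular set of $V$.
Their orbit through $o$ is the graph, which is Zariski dense, so $o$ is a smooth point.
By the Frobenius theorem, $V$ is foliated near $o$ by graphs of functions $r(x,a)$ with $r(x,0)=r(x)$.
Their $p$-components are the gradients of solutions $v_a$ of the HJE, holomorphic in $(x,a)$ near $(0,0)$.

Each derivative $w=\partial v_a/\partial a_l|_{a=0}$ satisfies $Yw=0$ and is continuous at $0$.
It is constant by asymptotic stability.
Therefore, the projection of $V$ to the $(x,p)$-space has rank $n$ along the graph.
By Zariski density, its generic rank is $n$.
Thus $\bm{C}(x,\nabla v)$ has transcendence degree $n$ over $\bm{C}$, which proves the claim.
\end{proof}

\section{Examples \label{sec:ex}}
The first two examples concern the assumptions of Theorem~\ref{thm:main}.
They use the entire, holonomic, and transcendental function $P(s)=(1-e^{-s})/s$, which satisfies
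\begin{equation}
sP'+(1+s)P=1. \label{eq:P}
\end{equation}

\subsection{Rank Condition Only away from Equilibrium}
With $r=1+x_2$, consider the polynomial data
\begin{gather*}
f=\begin{bmatrix}-x_1r^2\\ \bigl(r-(1+x_1)r^3\bigr)/2\end{bmatrix},\quad g_1=\begin{bmatrix}0\\1\end{bmatrix},\\
\ell=x_1(r^4-r^2)/4 .
\end{gather*}
The fields $g_1$ and $[g_1,f]$ are independent wherever $x_1r\ne0$, but the rank condition fails at $0$.
Define
\[
v=\frac{(1-P(x_1))r^2-x_1}{4}+\int_0^{x_1}\frac{1-P(s)^2}{8s}\,ds .
\]
Then $\nabla v(0)=0$, and~\eqref{eq:P} shows that $v$ solves the HJE.
The closed-loop Jacobian matrix is triangular with both diagonal entries equal to $-1$.
The optimal feedback $u^*=(P(x_1)-1)r/2$ is holonomic but not algebraic.
Hence it is not enough for the brackets to have full rank at generic points.

\subsection{Indefinite Quadratic Term}
Hamiltonians with an indefinite quadratic part in $p$ arise in differential games and $H_\infty$ control. Let
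\begin{gather*}
h=p^\T f+p_1p_3+p_2p_4+x_2^2,\\
f=-[x_1\ \ (1+x_1)x_2/2\ \ x_3\ \ x_4]^\T .
\end{gather*}
The quadratic part is nondegenerate, so the inputs of the two players span all directions.
By~\eqref{eq:P}, the function $v=P(x_1)x_2^2$ solves the HJE.
The Jacobian matrix of $\nabla_ph(x,\nabla v(x))$ at $0$ has the eigenvalues $-1,-1/2,-1,-1$.
Thus $v$ is stabilizing and holomorphic, and it is holonomic with a transcendental gradient.
The definiteness in~\eqref{eq:ham} is therefore essential.

\subsection{Stabilizing Solution Defined by Holonomic First Integrals}
Consider the fully actuated problem
\[
\dot x_1=x_1+x_2^2/2+u_1,\qquad \dot x_2=u_2,\qquad \ell=x_2^2/2 .
\]
Its Hamiltonian system includes the equations $\dot p_1=-p_1$, $\dot x_2=-p_2$, and $\dot p_2=-(1+p_1)x_2$. Let
\[
J(s)=\sum_{l\ge0}\frac{s^{l+1}}{l!\,(l+2)!}=I_2(2\sqrt s),
\]
where $I_2$ is the modified Bessel function.
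It satisfies $s(sJ')'=(1+s)J$.
Consequently,
\[
f_2=J(p_1)p_2-p_1J'(p_1)x_2
\]
is an entire first integral.
Both $h$ and $f_2$ are annihilated by $\partial_{x_1}^2$, $\partial_{x_2}^3$, $\partial_{p_2}^3$, and a nonzero ordinary differential operator in $p_1$ with polynomial coefficients.
They thus lie in the solution space of one zero-dimensional ideal, as required in~\cite{Iori2022}.

Put $\rho(s)=sJ'(s)/J(s)$, so that $\rho(0)=1$ and $s\rho'+\rho^2=1+s$.
The equations
\begin{equation}
2x_1=p_1-\rho'(p_1)x_2^2,\qquad p_2=\rho(p_1)x_2 \label{eq:bessel}
\end{equation}
define a surface near $z=0$ on which $h$, $f_2$, and $dp_1\wedge dx_1+dp_2\wedge dx_2$ vanish.
It is the graph of $\nabla v$ for a solution $v=x_1^2+x_2^2/2+O(|x|^3)$.
The closed-loop Jacobian matrix is minus the identity, so $v$ is stabilizing.
At the points $z=(x_1,0,2x_1,0)$ of the graph,
\[
\det[\nabla_ph\ \ \nabla_pf_2]=-x_1J(2x_1),
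\]
which is nonzero for small $x_1\ne0$.
Hence the first integrals $h$ and $f_2$ define the stabilizing solution near these points.

On the other hand, $\partial_2^2v(x_1,0)=\rho(2x_1)$ has infinitely many poles, because $J$ has infinitely many zeros.
Thus $\nabla v$ is not algebraic, and by Theorem~\ref{thm:main}, neither $v$ nor $u^*$ is holonomic.

Finally, multiplying~\eqref{eq:bessel} by $(J(p_1)/p_1)^2$ gives two entire holonomic equations whose Jacobian matrix in $p$ is invertible at $z=0$.
The absence of poles in Theorem~\ref{thm:implicit} therefore cannot be replaced by the analyticity of $F$.

\section{Conclusion}
Holonomic stabilizing solutions were characterized for analytic input-affine regulator problems with a positive definite quadratic input cost.
Under the rank condition at the equilibrium, the optimal feedback is holonomic over the field of the data exactly when it is algebraic over that field.
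For rational data, transversal implicit equations from a Pfaffian system without poles at the equilibrium also give only algebraic gradients.
Holonomic first integrals with a singular Pfaffian system can go beyond the algebraic class, as the Bessel example shows.

Two questions remain open.
One is to classify the Hamiltonians whose stabilizing solutions are defined by such first integrals.
The other is whether Theorem~\ref{thm:main} extends to quotients of holonomic functions, whose conjugates need not span a finite-dimensional space.

\begin{thebibliography}{99}
\bibitem{Lukes1969} D.~L. Lukes, ``Optimal regulation of nonlinear dynamical systems,'' \emph{SIAM J. Control}, vol.~7, pp.~75--100, 1969.
\bibitem{Corbin2024} N.~A. Corbin and B.~Kramer, ``Computing solutions to the polynomial-polynomial regulator problem,'' arXiv:2410.22291, 2024.
\bibitem{Sakamoto2008} N.~Sakamoto and A.~J. van der Schaft, ``Analytical approximation methods for the stabilizing solution of the Hamilton-Jacobi equation,'' \emph{IEEE Trans. Autom. Control}, vol.~53, pp.~2335--2350, 2008.
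\bibitem{Ohtsuka2011} T.~Ohtsuka, ``Solutions to the Hamilton-Jacobi equation with algebraic gradients,'' \emph{IEEE Trans. Autom. Control}, vol.~56, pp.~1874--1885, 2011.
\bibitem{Kawano2013} Y.~Kawano and T.~Ohtsuka, ``Algebraic solutions to the Hamilton-Jacobi equation with the time-varying Hamiltonian,'' \emph{SICE J. Control Meas. Syst. Integr.}, vol.~6, pp.~28--37, 2013.
\bibitem{Saito2000} M.~Saito, B.~Sturmfels, and N.~Takayama, \emph{Gr\"obner Deformations of Hypergeometric Differential Equations}. Springer, 2000.
\bibitem{Nakayama2011} H.~Nakayama et al., ``Holonomic gradient descent and its application to the Fisher-Bingham integral,'' \emph{Adv. Appl. Math.}, vol.~47, pp.~639--658, 2011.
\bibitem{Iori2022} T.~Iori, ``On first integrals of Hamiltonian system with holonomic Hamiltonian,'' arXiv:2203.03095, 2022.
\bibitem{Harris1985} W.~A. Harris and Y.~Sibuya, ``The reciprocals of solutions of linear ordinary differential equations,'' \emph{Adv. Math.}, vol.~58, pp.~119--132, 1985.
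\bibitem{Sperber1986} S.~Sperber, ``On solutions of differential equations which satisfy certain algebraic relations,'' \emph{Pacific J. Math.}, vol.~124, pp.~249--256, 1986.
\bibitem{Singer1986} M.~F. Singer, ``Algebraic relations among solutions of linear differential equations,'' \emph{Trans. Amer. Math. Soc.}, vol.~295, pp.~753--763, 1986.
\bibitem{Singer1992} M.~F. Singer, ``Liouvillian first integrals of differential equations,'' \emph{Trans. Amer. Math. Soc.}, vol.~333, pp.~673--688, 1992.
\bibitem{Kumbhakar2026} P.~Kumbhakar, C.~Sahu, and V.~R. Srinivasan, ``Liouvillian first integrals of differential equations: A Galoisian approach,'' arXiv:2610.08623, 2026.
\bibitem{Francoise1997} J.-P. Fran\c{c}oise and Y.~Yomdin, ``Bernstein inequalities and applications to analytic geometry and differential equations,'' \emph{J. Funct. Anal.}, vol.~146, pp.~185--205, 1997.
\bibitem{Hironaka1975} H.~Hironaka, ``Triangulations of algebraic sets,'' in \emph{Proc. Sympos. Pure Math.}, vol.~29. Amer. Math. Soc., 1975, pp.~165--185.
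\bibitem{Dries1996} L.~van den Dries and C.~Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol.~84, pp.~497--540, 1996.
\bibitem{Nagel1985} A.~Nagel, E.~M. Stein, and S.~Wainger, ``Balls and metrics defined by vector fields I: Basic properties,'' \emph{Acta Math.}, vol.~155, pp.~103--147, 1985.
\bibitem{Montgomery2002} R.~Montgomery, \emph{A Tour of Subriemannian Geometries, Their Geodesics and Applications}. Amer. Math. Soc., 2002, ch.~2.
\bibitem{Ilyashenko2008} Y.~Ilyashenko and S.~Yakovenko, \emph{Lectures on Analytic Differential Equations}. Amer. Math. Soc., 2008.
\end{thebibliography}

\end{document}
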